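# Provenance Entailment in Ontology-based Data Access: A Short Proof of NP-Completeness without Multiplicities, and Hardness with Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access with provenance, one asks whether a conjunctive query is entailed with a given polynomial in the labels of tuples, mappings and axioms. Calvanese, Lanti, Ozaki, Peñaloza and Xiao state that this problem is NP-complete for DL-Lite$_\mathcal R$. We give a short proof for the case where multiplicities of monomials are not counted, which also settles all polynomials without repeated monomials. The proof needs no query rewriting, because the degree of a monomial bounds the length of its derivations. When multiplicities are counted, as the discussion in that paper intends, the unrestricted statement is false: the problem is coNExpTime-hard already for polynomials $m+m+m$.

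## 1 Introduction

Ontology-based data access (OBDA) answers queries over a database through mappings and an ontology. Provenance polynomials [Green et al., 2007] record which inputs were used to obtain an answer. Building on [Ozaki and Peñaloza, 2018], Calvanese et al. [2019] combined the two by labelling every tuple, mapping and axiom.

**Example 1.** A table lists Ann and Bob, both with label $u$. A mapping with label $v$ turns these tuples into the assertions $\mathsf{Student}(\mathsf{Ann})$ and $\mathsf{Student}(\mathsf{Bob})$, both with label $uv$. The ontology contains
$$(\mathsf{Student}\sqsubseteq\exists\mathsf{tutor},\ s),\qquad(\exists\mathsf{tutor}^-\sqsubseteq\mathsf{Teacher},\ t).$$
The existence of a teacher is entailed with the monomial $uvst$. Each step of the derivation has contributed at least one factor to this monomial. ◁

The main complexity result of Calvanese et al. [2019, Theorem 3] states that entailment of a query with a polynomial is NP-complete in combined complexity. Their proof marks the instance with fresh roles and labels, and compares the two instances through a canonical model. It then translates the query and polynomial into a set of queries and runs an adaptation of the rewriting algorithm PerfectRef. We know of no other proof.

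We keep only the canonical model. As Example 1 suggests, the derivations behind a monomial are no longer than the monomial itself, so they can be guessed outright. For satisfiable instances this is the entire upper bound. One further lemma covers unsatisfiable instances.

The statement itself needs a qualification, because a polynomial such as $m+m$ can be read as asking for one match or for two. Under the first reading we prove NP-completeness for all instances, queries and polynomials. Under the second we prove it for polynomials without repeated monomials (Theorem 1). We do not prove the unrestricted statement under the second reading, because it is false, with no complexity-theoretic assumption (Theorem 2). Complete proofs are in the appendix.

## 2 Basic Definitions

We use the setting of [Calvanese et al., 2019]. A *monomial* is a nonempty product of provenance variables, taken up to commutativity. Its *degree* $\deg m$ is its number of factors. A *polynomial* is a nonempty finite sum of monomials. Inputs are in expanded form, with all sums and products written out. Exponents below are only abbreviations.

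**Annotated OBDA.** An *instance* $\mathcal K=(\mathcal O,\mathcal M,\mathcal D)$ consists of three finite sets.

- The *ontology* $\mathcal O$ contains *positive inclusions* $(X\sqsubseteq Y,s)$ and *negative inclusions* $(X\sqsubseteq\neg Y,s)$ of DL-Lite$_\mathcal R$ [Calvanese et al., 2007], where $s$ is a monomial. Here $X,Y$ are both basic concepts ($A$, $\exists R$, $\exists R^-$) or both roles ($R$, $R^-$).
- The *data* $\mathcal D$ contains tuples $P(\vec a,v)$, where $\vec a$ lists individual names and $v$ is a provenance variable.
- The *mapping* $\mathcal M$ contains rules $(E(\vec x)\leftarrow\varphi(\vec x,\vec y,\vec z),\,v)$. Here $E$ is a concept or role name, $v$ is a provenance variable, and $\varphi$ is a conjunction of data atoms with variables $\vec x,\vec y,\vec z$, where $\vec z$ fills the label positions.

Each assignment $\mu$ sending the body of such a rule into $\mathcal D$ yields the *assertion* $(E(\mu\vec x),\ v\prod_{z\in\vec z}\mu(z))$. These assertions form the set $\mathcal M(\mathcal D)$. It may be exponentially large, but a rule and an assignment certify membership.

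An *interpretation* $\mathcal I$ has a nonempty domain, an element $a^\mathcal I$ for each individual name $a$, and a set of *facts* $(\alpha,m)$. Here $\alpha$ is an atom $A(d)$ or $R(d,e)$ over the domain, and the *label* $m$ is a monomial. (The original definition interprets monomials injectively, and we identify them with their images.)

The atom $A(d)$ *witnesses* $A(d)$. The atom $R(d,e)$ *witnesses* $R(d,e)$, $R^-(e,d)$, $\exists R(d)$ and $\exists R^-(e)$. A fact witnesses whatever its atom does. We call $\mathcal I$ a *model* of $\mathcal K$ if it contains all assertions of $\mathcal M(\mathcal D)$, with names interpreted, and if, whenever a fact with label $m$ witnesses $X(\vec d)$,

- for each $(X\sqsubseteq Y,s)\in\mathcal O$, some fact with label $ms$ witnesses $Y(\vec d)$; and
- for each $(X\sqsubseteq\neg Y,s)\in\mathcal O$, no fact with label $ms$ witnesses $Y(\vec d)$.

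Our results hold with or without the unique name assumption.

**Annotated Queries.** A *Boolean conjunctive query* (BCQ) $q$ is an existentially closed conjunction of atoms $A(t_1,t)$ and $R(t_1,t_2,t)$. Each $t_i$ is a variable or an individual name, and $t$ is a variable or a monomial. The query is *standard* if each last argument is a variable that occurs only once.

A *match* of $q$ in $\mathcal I$ is a map $\pi$ on the terms of $q$ that sends each name $a$ to $a^\mathcal I$, fixes monomials, and sends each atom to a fact. The *monomial of* $\pi$ is the product, over the atoms of $q$, of the labels of these facts.

**Reasoning Problems.** For a polynomial $p$, we write

- $\mathcal K\models(q,p)$ if, in every model, each monomial of $p$ is the monomial of some match of $q$;
- $\mathcal K\models_\#(q,p)$ if, in every model, each monomial occurring $k$ times in $p$ is the monomial of at least $k$ matches of $q$.

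The two relations agree when no monomial is repeated in $p$. The definition in [Calvanese et al., 2019] asks that every occurrence of a monomial in $p$ be found among the matches, without saying that different occurrences need different matches. Its wording thus admits $\models$. The discussion of $p+p$ in that paper, and the later use of the definition in [Bourgaux et al., 2020], point to $\models_\#$. We treat both.

## 3 Provenance Annotated Query Entailment

We first characterize $\models$ by a single interpretation, and then give short certificates for the characterization.

**Part 1: Characterization.** We define *derivations*, which are words consisting of an assertion followed by positive inclusions. Each derivation $\delta$ has a fact $(\mathrm{at}(\delta),\mathrm{lab}(\delta))$.

**Definition 1.** Every assertion in $\mathcal M(\mathcal D)$ is a derivation of length one and is its own fact. If $\mathrm{at}(\delta)$ witnesses $X(\vec d)$ and $\iota=(X\sqsubseteq Y,s)\in\mathcal O$, then $\delta\iota$ is a derivation. Its label is $\mathrm{lab}(\delta)\,s$, and its atom is as follows, where $\vec d$ is $d$ or $(d,e)$.

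| $Y$ | $A$ | $R$ | $R^-$ | $\exists R$ | $\exists R^-$ |
|---|---|---|---|---|---|
| $\mathrm{at}(\delta\iota)$ | $A(d)$ | $R(d,e)$ | $R(e,d)$ | $R(d,\delta\iota)$ | $R(\delta\iota,d)$ |

In the last two cases the word $\delta\iota$ itself serves as the *new element*. The *canonical interpretation* $\mathcal C$ has the individual names and the derivations as its domain, interprets names by themselves, and contains exactly the facts of the derivations. A *clash* is a violation of a negative inclusion in $\mathcal C$. ◁

**Lemma 1.** *$\mathcal K\models(q,p)$ iff $\mathcal C$ has a clash or every monomial of $p$ is the monomial of a match of $q$ in $\mathcal C$.*

**Part 2: Certificates.** Every letter of a derivation adds at least one factor to its label. A match with monomial $m$ therefore uses derivations of total length at most $\deg m$.

**Lemma 2.** *Given $\mathcal K$, $q$ and $m$, deciding whether $m$ is the monomial of a match of $q$ in $\mathcal C$ is in NP.*

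A satisfiable instance has no clash, so Lemmas 1 and 2 give the upper bound for such instances. The original proof tests satisfiability by discarding the labels, but this changes the answer. For example, the assertions $(A(a),uv)$ and $(B(a),uv)$ are consistent with $(A\sqsubseteq\neg B,s)$, which forbids only $(B(a),uvs)$. We therefore certify clashes directly. Their derivations may be long, so we guess only how often each step is used.

**Lemma 3.** *Given $\mathcal K$, deciding whether $\mathcal C$ has a clash is in NP.*

**Theorem 1.** *Deciding $\mathcal K\models(q,p)$ is NP-complete in combined complexity. So is deciding $\mathcal K\models_\#(q,p)$ for polynomials $p$ without repeated monomials.*

## 4 Entailment with Multiplicities

The original proof removes repeated monomials by making all labels distinct. The proof of its Lemma 1 asserts that an entailment of the relabelled instance survives when the old labels are restored. For $\models_\#$ this step fails.

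**Example 2.** In Example 1, relabel the two tuples by $u_1$ and $u_2$, and let $q=\exists yz.\,\mathsf{Teacher}(y,z)$. The new instance entails $(q,\ u_1vst+u_2vst)$. Restoring the labels gives $uvst+uvst$. But the original instance has a model in which Ann and Bob share their tutor and $q$ has only one match. ◁

No other argument can close this gap.

**Theorem 2.** *Deciding $\mathcal K\models_\#(q,p)$ is coNExpTime-hard in combined complexity, even for satisfiable $\mathcal K$, standard $q$, and $p$ of the form $m+m+m$. In particular, this problem is not in NP.*

## 5 Conclusions and Discussion

When multiplicities are not counted, NP membership follows from a canonical model, a degree count and a test for clashes. When they are counted, it fails. We have not determined the exact complexity of $\models_\#$.

The tools we use are known. Annotated canonical models appear in [Calvanese et al., 2019; Bourgaux et al., 2026]. Guessing a small part of the chase goes back to Johnson and Klug [1984]. Derivations of single facts were used to explain DL-Lite query answers by Borgida et al. [2008], and Alrabbaa et al. [2022] bound their size in the unlabelled setting. Our simplification is that the input monomial already supplies such a bound. Bourgaux et al. [2026, Theorem 6.21] prove an NP bound for why-provenance in a richer logic, for monomials of fixed size. Repeated factors collapse in that semiring, so the degree argument does not apply there. The description of walks by linear equations in Lemma 3 follows [Seidl et al., 2004; Haase and Halfon, 2014].

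Theorem 2 adapts work on counting queries. Kostylev and Reutter [2015] proved coNExpTime-hardness for unlabelled DL-Lite$_\mathcal R$ by a tiling reduction. Dummy matches and products of subqueries are taken from that line of work [Kostylev and Reutter, 2015; Bienvenu et al., 2020; Calvanese et al., 2020], and the shared successor in Example 2 appears in [Nikolaou et al., 2019]. We give a full reduction because we need an acyclic ontology and a threshold small enough to be written as a sum.

## A Proofs for Section 3

By induction on Definition 1, every argument of $\mathrm{at}(\delta)$ is either an individual name or a prefix $\delta'$ of $\delta$ that is the new element of $\mathrm{at}(\delta')$.

**Proof of Lemma 1.** By construction, $\mathcal C$ contains $\mathcal M(\mathcal D)$ and satisfies the positive inclusions. So it is a model unless it has a clash.

Let $\mathcal I$ be any model. Put $h(a)=a^\mathcal I$ for names $a$. We define $h(\delta)$ by induction on length so that $(h(\mathrm{at}(\delta)),\mathrm{lab}(\delta))$ is a fact of $\mathcal I$. For an assertion, any value will do. Now consider $\delta\iota$ as in Definition 1. The image of the fact of $\delta$ witnesses $X(h\vec d)$, so some fact of $\mathcal I$ with label $\mathrm{lab}(\delta)s$ witnesses $Y(h\vec d)$. If $Y$ is $\exists R$ or $\exists R^-$, let $h(\delta\iota)$ be the other argument of this fact. Otherwise choose $h(\delta\iota)$ arbitrarily. In both cases this fact is the image of the fact of $\delta\iota$.

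Since $h$ preserves facts and labels, it would turn a clash into a violation in $\mathcal I$. So if $\mathcal C$ has a clash, then $\mathcal K$ has no model and entails everything. Otherwise $\mathcal C$ is a model, which gives "only if". Composing a match with $h$ preserves its monomial, which gives "if". □

**Proof of Lemma 2.** A match with monomial $m$ sends each atom $g$ of $q$ to the fact of some derivation $\delta_g$, and
$$\sum_{g\in q}\mathrm{length}(\delta_g)\ \le\ \sum_{g\in q}\deg\mathrm{lab}(\delta_g)\ =\ \deg m .$$
Guess the words $\delta_g$, each with a rule and an assignment certifying its first letter. Verify them and compute their facts by Definition 1. Check that sending each $g$ to the fact of $\delta_g$ defines a match, and that the labels multiply to $m$. All elements involved are names or prefixes of the guessed words, so this takes polynomial time. □

**Proof of Lemma 3.** Let $G$ be the following directed multigraph of polynomial size. Its vertices are the atoms over the concept and role names of $\mathcal K$ whose arguments are names from $\mathcal D$ or the extra symbols $c_1,c_2,*$. If $\alpha$ witnesses $X(\vec d)$, then each $(X\sqsubseteq Y,s)\in\mathcal O$ gives an edge of weight $s$ from $\alpha$ to the atom prescribed by Definition 1, with $*$ as the new element. The weight $\mathrm{wt}(W)$ of a walk is the product of its edge weights, and is $1$ for an empty walk.

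Walks can be *replayed* in $\mathcal C$. Suppose that $\alpha$ is a $*$-free vertex and $\sigma(\alpha)=\mathrm{at}(\delta)$ for some substitution $\sigma$. Whether an inclusion applies to an atom depends only on its predicate, so the walks $W$ from $\alpha$ correspond exactly to the derivations $\delta'$ with prefix $\delta$. By induction on $W$:

- $\mathrm{lab}(\delta')=\mathrm{lab}(\delta)\,\mathrm{wt}(W)$; and
- $\mathrm{at}(\delta')$ arises from the last vertex of $W$ by replacing each occurrence of $*$ by a derivation longer than $\delta$ and applying $\sigma$ to the other arguments.

In particular, a role name $R$ occurs in a fact of $\mathcal C$ iff some $R$-atom is reachable in $G$ from the atom of an assertion. A *start* is a pair $(\alpha_1,u_1),(\alpha_2,u_2)$ consisting of either two assertions, possibly equal, or two copies of $(R(c_1,c_2),1)$ for such an $R$.

*Claim.* $\mathcal C$ violates $(X\sqsubseteq\neg Y,s)$ iff there are a start, a $*$-free tuple $\vec t$, and walks $W_1,W_2$ from $\alpha_1,\alpha_2$ whose last vertices witness $X(\vec t)$ and $Y(\vec t)$ respectively, such that
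$$u_1\,\mathrm{wt}(W_1)\,s=u_2\,\mathrm{wt}(W_2).\tag{1}$$

For "if", replay the walks from the two assertions with $\sigma$ the identity, or replay both from the same derivation of an $R$-atom. This gives a violation at $\sigma(\vec t)$.

For "only if", let the facts of $\delta_1,\delta_2$ witness $X(\vec d),Y(\vec d)$, with $\mathrm{lab}(\delta_1)s=\mathrm{lab}(\delta_2)$. If $\vec d$ contains only names, start from the first letters of $\delta_1,\delta_2$, with $\sigma$ the identity. Otherwise let $\delta$ be a longest derivation in $\vec d$. It is a prefix of both $\delta_1$ and $\delta_2$, and it is the new element of $\mathrm{at}(\delta)$. Hence $\mathrm{at}(\delta)=R(e_1,e_2)$ with $e_1\ne e_2$, and we start both walks at $R(c_1,c_2)$, with $\sigma(c_i)=e_i$. In both cases $\sigma$ is injective, and no entry of $\vec d$ is a derivation longer than those we start from. So the walks corresponding to $\delta_1,\delta_2$ end with the same $*$-free tuple $\vec t=\sigma^{-1}(\vec d)$ in place of $\vec d$. Equation (1) follows, after cancelling $\mathrm{lab}(\delta)$ in the second case. This proves the claim.

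To test the condition of the claim, guess the negative inclusion and the start. The start is certified by rules and assignments and, for $R(c_1,c_2)$, by a simple path in $G$. Guess last vertices $\beta_1,\beta_2$ as in the claim, and the set $F_i$ of edges used by each $W_i$. Check that $F_i$ together with $\alpha_i$ forms a connected graph when directions are ignored. By Euler's theorem, integers $x_{i,e}\ge1$ for $e\in F_i$ are the edge counts of a walk from $\alpha_i$ to $\beta_i$ iff, for every vertex $\gamma$,
$$\sum_{e\in F_i\text{ leaving }\gamma}x_{i,e}\ -\sum_{e\in F_i\text{ entering }\gamma}x_{i,e}\ =\ [\gamma=\alpha_i]-[\gamma=\beta_i].$$
Comparing exponents turns (1) into one more linear equation in the $x_{i,e}$ for each provenance variable. The resulting system has polynomial size, and solvability of linear equations and inequalities over the integers is in NP [Papadimitriou, 1981]. □

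**Proof of Theorem 1.** By Lemma 1, it suffices to run either the test of Lemma 3, or the test of Lemma 2 for each monomial of $p$. This gives membership in NP.

For hardness we reduce from 3-colourability. Let $\mathcal O=\emptyset$, let $\mathcal D$ contain $P(a,b,v)$ for the six ordered pairs of distinct colours, and let $\mathcal M=\{(R(x,y)\leftarrow P(x,y,z),\,v)\}$. Given a graph with $k\ge1$ edges, let $q$ have one atom $R(x_i,x_j,z_{ij})$ for each edge $ij$. By Lemma 1, $\mathcal K\models(q,v^{2k})$ iff the graph is 3-colourable.

The second statement follows because $\models$ and $\models_\#$ agree on polynomials without repeated monomials, such as $v^{2k}$. □

## B Proofs for Section 4

**Proof of Theorem 2.**

*Step 1: a NExpTime-hard problem.* A *pattern* is a word of length $n\ge1$ over bits and variables. A *constraint* $\gamma$ is a nonempty finite set of pairs $(u,b)$, where $u$ is a pattern and $b$ is a bit. A function $f:\{0,1\}^n\to\{0,1\}$ *violates* $\gamma$ if some assignment $\theta$ of bits to variables gives $f(\theta u)=b$ for all $(u,b)\in\gamma$. A *solution* of a finite set $\Gamma$ of constraints is a function that violates none of them.

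Deciding whether a solution exists is NExpTime-hard. We reduce from exponential tiling, which is NExpTime-complete (see [van Emde Boas, 1997]). Its input is a tile set $T$, relations $H,V\subseteq T^2$, a tile $t_0$, and $k$ in unary. It asks for a tiling of the $2^k\times2^k$ grid with $t_0$ at the origin, horizontally adjacent pairs in $H$, and vertically adjacent pairs in $V$.

Code the tiles by bit strings of equal length, and let $x,y$ be words of $k$ variables each, all distinct. Read $f(xyt)=1$ as "$t$ is allowed at $(x,y)$". Take the constraints

- $\{(xyt,0)\mid t\in T\}$ and $\{(0^{2k}t_0,0)\}$;
- $\{(z01^j\,y\,t,\,1),\ (z10^j\,y\,t',\,1)\}$ for $(t,t')\in T^2\setminus H$ and $0\le j<k$, where $z$ is a word of $k-j-1$ further variables;
- the same constraints for $V$, with the two coordinates exchanged.

The indicator function of a tiling is a solution. Conversely, given a solution, choosing $t_0$ at the origin and any allowed tile elsewhere gives a tiling.

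*Step 2: counting matches without labels.* Given $\Gamma$, we build an ordinary DL-Lite$_\mathcal R$ knowledge base $\mathcal B$. Let $A\sqsubseteq\exists R.B$ abbreviate $A\sqsubseteq\exists Q$, $Q\sqsubseteq R$ and $\exists Q^-\sqsubseteq B$, with a fresh role name $Q$. The inclusions of $\mathcal B$, for $1\le i\le n$ and $b\in\{0,1\}$, are
$$\begin{gathered}
L_{i-1}\sqsubseteq\exists\mathsf{Ch}.K_{i,b},\qquad K_{i,b}\sqsubseteq L_i,\qquad K_{i,b}\sqsubseteq\exists\mathsf{Bit}.Z_b,\qquad L_n\sqsubseteq\exists\mathsf{Out}.Z,\\
Z_b\sqsubseteq Z,\qquad Z_b\sqsubseteq M_b,\qquad Z_0\sqsubseteq\neg Z_1,\qquad L_0\sqsubseteq\neg M_0 .
\end{gathered}$$
Its assertions are $L_0(r)$, $\mathsf{Ch}(o,o)$, $\mathsf{Bit}(o,o)$, $\mathsf{Out}(o,o)$, $M_0(o)$ and $M_1(o)$.

For $\gamma\in\Gamma$ we build a connected query $q_\gamma$ with a root variable $w_0$. For each $(u,b)\in\gamma$, take new variables $w_1,\dots,w_n$ and the atoms
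$$\mathsf{Ch}(w_{i-1},w_i),\quad\mathsf{Bit}(w_i,u_i)\quad(1\le i\le n),\qquad\mathsf{Out}(w_n,b).$$
Then replace each occurrence of a bit $c$ as an argument by a new variable $y$, and add the atom $M_c(y)$. Let $q_\Gamma=Z(y_0)\wedge\bigwedge_\gamma q_\gamma$, with the conjuncts renamed to have disjoint variables. Its number of matches is $|Z|$ times the product of the numbers of matches of the $q_\gamma$.

*Claim.* $\Gamma$ has a solution iff $q_\Gamma$ has at most two matches in some model of $\mathcal B$.

Given any $f$, take the elements $o,e_0,e_1$ and the bit strings of length at most $n$, with $r$ the empty string. Other names denote further, isolated elements. Let $L_i$ contain the strings of length $i$, and let $K_{i,b}$ contain those among them that end in $b$. Put $Z_b=\{e_b\}$, $Z=\{e_0,e_1\}$ and $M_b=\{e_b,o\}$. Besides $(o,o)$,

- $\mathsf{Ch}$ contains the pairs $(w,wb)$ with $|w|<n$;
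- $\mathsf{Bit}$ contains the pairs $(wb,e_b)$ with $|w|<n$;
- $\mathsf{Out}$ contains the pairs $(w,e_{f(w)})$ with $|w|=n$.

Interpret the fresh role of each $A\sqsubseteq\exists R.B$ as $R\cap(A\times B)$. This is a model, so $\mathcal B$ is always satisfiable. Since $q_\gamma$ is connected, a match either sends every variable to $o$ or avoids $o$. In the latter case, define $\theta(z)=c$ when the pattern variable $z$ is sent to $e_c$. The path for $(u,b)$ then runs from $r$ to the leaf $\theta u$, and $f(\theta u)=b$. So $f$ violates $\gamma$. If $f$ is a solution, each $q_\gamma$ therefore has one match, and $q_\Gamma$ has two.

Conversely, take a model with at most two matches. The sets $Z_0,Z_1$ are nonempty disjoint subsets of $Z$, and each $q_\gamma$ has the match that is constantly $o$. Hence $Z=\{e_0,e_1\}$ with $Z_b=\{e_b\}$, and no $q_\gamma$ has another match. Put $d_\varepsilon=r$ and, for $|w|<n$, choose a $\mathsf{Ch}$-successor $d_{wb}$ of $d_w$ in $K_{|w|+1,b}$. Then $\mathsf{Bit}(d_{wb},e_b)$ and $M_b(e_b)$ hold. For $|w|=n$, choose $f(w)$ such that $\mathsf{Out}(d_w,e_{f(w)})$ holds.

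Suppose that $f$ violates $\gamma$ through $\theta$. Send the path for $(u,b)$ to the elements $d_w$, with $w$ ranging over the prefixes of $\theta u$. Send each pattern variable $z$ to $e_{\theta z}$, and each variable replacing a bit $c$ to $e_c$. This is a match of $q_\gamma$ sending $w_0$ to $r$, and $r\neq o$ because $L_0\sqsubseteq\neg M_0$. This contradiction shows that $f$ is a solution, and proves the claim.

*Step 3: adding labels.* The inclusions of $\mathcal B$ are acyclic. That is, its concept and role names can be listed as $E_2,E_3,\dots$ so that every inclusion, positive or negative, has some $E_i$ on the left and some $E_j$ with $j>i$ on the right. Fix a provenance variable $v$ and label such an inclusion by $v^{j-i}$. Produce each assertion $E_i(\vec a)$ with label $v^i$, using the tuple $P_i(\vec a,v)$ and the rule
$$\big(E_i(\vec x)\leftarrow P_i(\vec x,z_1)\wedge\dots\wedge P_i(\vec x,z_{i-1}),\ v\big).$$
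This defines $\mathcal K$. Let $q$ be $q_\Gamma$ with a fresh label variable added to each atom. Let $m$ be the product with one factor $v^i$ for each $E_i$-atom of $q_\Gamma$. All of this is computable in polynomial time.

Labelling every $E_i$-atom of a model of $\mathcal B$ by $v^i$ gives a model of $\mathcal K$ in which $q$ has as many matches as $q_\Gamma$ had. In particular, $\mathcal K$ is satisfiable. Conversely, keeping for each $i$ only the $E_i$-facts with label $v^i$ turns a model of $\mathcal K$ into a model of $\mathcal B$. Distinct matches of $q_\Gamma$ there extend to distinct matches of $q$ with monomial $m$. By the claim,
$$\mathcal K\models_\#(q,\ m+m+m)\quad\text{iff}\quad\Gamma\text{ has no solution}.$$
This proves coNExpTime-hardness.

If the problem were in NP, then coNExpTime ⊆ NP, and hence
$$\text{NExpTime}\subseteq\text{coNP}\subseteq\text{ExpTime}\subseteq\text{coNExpTime}\subseteq\text{NP}.$$
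This contradicts NP ≠ NExpTime, a consequence of the nondeterministic time hierarchy theorem [Seiferas et al., 1978]. □
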